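\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{problem}[definition]{Problem}

\newcommand{\lef}{\mathcal{L}}
\newcommand{\pre}{\mathcal{P}}
\newcommand{\n}{\mathcal{N}}
\newcommand{\ri}{\mathcal{R}}
\newcommand{\ti}{\mathcal{T}}
\newcommand{\PT}{\mathcal{PT}}
\newcommand{\E}{\mathcal{E}}

\begin{document}
\title{Every Short Normal Play Value Occurs in\\ Pirates and Treasure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Stewart's game Pirates and Treasure, two players sail ships around an undirected graph, and no vertex may be visited twice. With the same positive treasure on every vertex it is a normal play game, and with the same negative treasure it is a mis\`ere play game. We ask which games it can imitate.

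We will show that every short normal play value occurs, with one ship each, on a planar graph of treewidth two that has exactly one odd cycle. With one ship each and no odd cycle, it is known that only the values $\{m|n\}$ with $m,n$ integers can occur. We will also show that two positions with constant negative treasure are interchangeable in all sums with such positions exactly when they are mis\`ere equivalent modulo all dead-ending games. In particular, this relation is decidable.
\end{abstract}

\section{Introduction}

There are many games in which a token moves around a graph and uses up the vertices behind it. In Geography the players share the token. In Tron, which goes back to Bodlaender \cite{hb}, each player has their own. Stewart \cite{fs} introduced a scoring game of this kind, called Pirates and Treasure. Its rules are these.

\begin{enumerate}
\item The board is a finite simple undirected graph. Left and Right own ships, which start on given vertices. These vertices count as visited.
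\item Every other vertex holds a real amount of treasure.
\item A move takes one of the player's own ships to an unvisited neighbour, and the player collects the treasure there.
\item Play stops when the player whose turn it is has no move. The richer player wins, and equal totals are a tie.
\end{enumerate}

Stewart compared the game with normal play when all treasures are $x>0$, and with mis\`ere play when they are all $-x$. In the first case he found a position worth $\frac12$, and considered whether the positions form a group. In the second he met an obstacle: a player who cannot move will never be able to move again, so the game he needed for telling positions apart could not be built on any board.

With one ship each there is a second obstacle. A move uses up a single vertex, so it removes at most one of the moves that the opponent currently has, and it adds none. The game trees that occur are therefore very special. Our question is, ``how much of combinatorial game theory do these obstacles keep out?''

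In this paper we will first show that under normal play they keep out nothing, since every short value occurs (Theorem \ref{normal}). We will then show that under mis\`ere play the positions can tell two dead-ending games apart whenever any dead-ending game can (Theorems \ref{misere} and \ref{equal}).

\subsection{Universal Rulesets and Dead-Ending Games}

A ruleset is \emph{universal} if every short normal play value is the value of one of its positions. The first example was Generalised Konane, due to Carvalho and Santos \cite{cs}. Suetsugu \cite{ks1,ks2} added Turning Tiles and two related rulesets, and Clow and McKay \cite{cm} added Digraph Placement. In Konane and Turning Tiles a move can give the opponent new moves. In Digraph Placement it cannot, but it can delete any number of them, and the construction in \cite{cm} depends on this. We have neither tool. We do borrow from \cite{cm} the idea of making each unwanted move harmless by providing a reply that gains many free moves.

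With one ship each, our normal play game is Tron with given starting vertices, also called Undirected Partizan Geography. It is PSPACE-complete \cite{tm,fg}, even on bipartite graphs \cite{fg}. The closest work on its values is by Kusakari and Abuku \cite[Corollary 5.3 and the remark after it]{ka}. They proved that on a bipartite graph every value is $\{m|n\}$ for some integers $m$ and $n$.

All our games are short. The \emph{depth} of a game is the length of its longest sequence of moves, alternating or not. We use two standard facts about normal play \cite{ww,as}. First, a game $G$ of depth at most $h$ satisfies $-h\le G\le h$. Second, by the \emph{gift horse principle}, the value of $G$ is unchanged if we add Left options $H\not\ge G$ and Right options $H\not\le G$.

The first obstacle above is a property that Milley and Renault \cite{mr} studied in general.

\begin{definition}
A game is a \emph{Left end} if Left has no move in it, and similarly for Right. A game is \emph{dead-ending} if, within it, every follower of a Left end is a Left end and every follower of a Right end is a Right end. We write $G\equiv_\E H$ if $G+X$ and $H+X$ have the same mis\`ere outcome for every dead-ending $X$.
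\end{definition}

Every position of Pirates and Treasure is dead-ending. Larsson, Milley, Nowakowski, Renault and Santos \cite[Theorems 7 and 17]{lm} proved that, for dead-ending $G$ and $H$, the relation $G\equiv_\E H$ can be decided by a finite recursion on the two game trees.

\begin{definition}
For $x\ne0$, let $\PT_x$ be the set of positions with score $0$ in which every treasure is $x$. For $G,H\in\PT_x$ we write $G=_xH$ if $G+K$ and $H+K$ have the same scoring outcome for every $K\in\PT_x$. The sum of two positions is their disjoint union.
\end{definition}

The score is Left's total minus Right's. The scoring outcomes of \cite{fs} record the signs of the optimal final scores when Left starts and when Right starts. The ones we need are $\lef$, for $(+,0)$ or $(0,+)$; $\ri$, for $(-,0)$ or $(0,-)$; $\n$, for $(+,-)$; $\pre$, for $(-,+)$; and $\ti$, for $(0,0)$. The following translation is implicit in \cite{fs}.

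\begin{lemma}\label{dict}
Let $x>0$. On $\PT_x$ the scoring outcomes $\lef,\ri,\n,\ti$ correspond to the normal play outcomes $\lef,\ri,\n,\pre$. On $\PT_{-x}$ the scoring outcomes $\lef,\ri,\ti,\pre$ correspond to the mis\`ere outcomes $\lef,\ri,\n,\pre$.
\end{lemma}

\begin{proof}
If the starting player is the one left without a move, the final score is $0$. Otherwise the starting player has collected one more treasure than the opponent. So in $\PT_x$ each player wants the other to run out of moves, and in $\PT_{-x}$ each wants to run out first. Reading off the signs gives the two lists.
\end{proof}

From now on we can forget the treasure and count moves.

\subsection{An Example}

The board in figure \ref{ex} shows the idea behind our first construction. Each line is a path of the length shown, and we use normal play.

\begin{figure}[htb]
\begin{center}
\begin{tikzpicture}[v/.style={circle,draw,inner sep=1pt,minimum size=6mm}]
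\node[v] (L) at (0,0) {$L$};
\node[v] (s) at (3,0) {$s$};
\node[v] (t) at (6,0) {$t$};
\node[v] (R) at (9,0) {$R$};
\draw (L) to[bend left] node[above] {2} (s);
\draw (L) to[bend right] node[below] {10} (s);
\draw (s) -- node[above] {10} (t);
\draw (t) to[bend left] node[above] {6} (R);
\draw (t) to[bend right] node[below] {14} (R);
\draw (s) -- node[right] {100} (3,-2);
\draw (t) -- node[left] {100} (6,-2);
\end{tikzpicture}
\end{center}
\caption{It pays to arrive late, but not too late.}\label{ex}
\end{figure}

If the chosen approaches differ in length by less than 10, each player can secure the nearer long path, and the longer approach wins. So 6 beats 2, 10 beats 6, and 14 beats 10. But 2 beats 14, because Left then has time to cross to $t$ and shut Right out. Whoever chooses first therefore loses. The pattern is that of Silverman's game \cite{re}, where the larger number wins unless it is much larger. A different way of giving the second player a large advantage in Tron was found by Miltzow \cite{tm}.

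We will use a larger board of this kind as a referee. A player who appeals to the referee without cause loses heavily, and so does a player who gives the opponent cause to appeal.

\section{Charts}\label{charts}

Fix a game $G$. Since a Left move cannot create Right moves, we have to give Right in advance every move he might need later, and likewise for Left. This section sets up that part of the board.

A \emph{history} is a sequence of moves from $G$, possibly empty and not necessarily alternating. We write $G_w$ for the game reached by the history $w$, and $c\preceq w$ if $w$ extends or equals $c$. The symbols $cL$ and $cR$ stand for $c$ followed by some one Left move or Right move.

Let $\lambda(w)$ be the longest prefix of $w$ that is empty or ends in a Left move, and define $\rho(w)$ in the same way for Right. The longer of these is $w$, so the pair $(\lambda(w),\rho(w))$ determines $w$. Also, $\lambda(w)\preceq c\preceq w$ implies $\lambda(c)=\lambda(w)$, and similarly for $\rho$.

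\begin{definition}
\emph{Left's chart} is the tree whose root is the empty history, and whose other vertices are the histories $cL$, where $cL$ is a child of $\lambda(c)$. \emph{Right's chart} is a separate tree with its own root, in which $cR$ is a child of $\rho(c)$. A pair of vertices of the form $(\lambda(w),\rho(w))$ is called \emph{honest}.
\end{definition}

Our boards will contain both charts, with one ship on each root. The only other edges at chart vertices will be the first edges of long paths, called \emph{lanes}. The move that takes a ship into a lane, and all its later moves, are \emph{voyage moves}. The length of a path is its number of edges, and every path we add has new inner vertices.

Let $B_w$ be the position in which the ships are on $\lambda(w)$ and $\rho(w)$, and only these vertices and their ancestors have been visited. From $B_w$, Right has three kinds of move:
\begin{itemize}
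\item an \emph{honest move}, to a vertex $wR$, which gives $B_{wR}$;
\item a \emph{cheat}, to a vertex $cR$ with $c\ne w$ and $\rho(c)=\rho(w)$;
\item a move into a lane.
\end{itemize}
Left's moves are classified in the same way.

\begin{lemma}\label{hist}
The following hold, and so do their mirror images with Left and Right exchanged.
\begin{enumerate}
\item[(a)] If $c\neq w$ and $\rho(c)=\rho(w)$, then no pair $(\lambda(w),v)$ with $cR\preceq v$ is honest.
\item[(b)] If $cR\preceq w$, $\lambda(w)=\lambda(c')$, $c'L\preceq w'$ and $\rho(w')=\rho(c)$, then $c=c'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise there is a history $z$ with $cR\preceq z$ and $\lambda(z)=\lambda(w)$. Both $cR$ and $\lambda(z)$ are prefixes of $z$, so $cR\preceq\lambda(z)$ or $\lambda(z)\preceq c$. The first gives $cR\preceq w$, contrary to $\rho(w)=\rho(c)$. The second gives $\lambda(c)=\lambda(z)=\lambda(w)$, and so $c=w$.

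(b) In the same way, $cR\preceq\lambda(w)$ or $\lambda(w)\preceq c$. The first gives $cR\preceq\lambda(c')\preceq w'$, contrary to $\rho(w')=\rho(c)$. So the second holds, and $\lambda(c)=\lambda(w)=\lambda(c')$. By symmetry $\rho(c)=\rho(c')$, and therefore $c=c'$.
\end{proof}

\section{Imitating a Given Game}

\subsection{Imitation Under Normal Play}

In this section we prove our main theorem.

\begin{theorem}\label{normal}
Every short game $G$ is equal, under normal play, to a position of Pirates and Treasure with one ship each, on a connected planar graph of treewidth two with exactly one odd cycle.
\end{theorem}

Fix $G$, its charts, and an integer $h\ge1$ that is at least its depth. We first decide how the referee should rule, and then build a graph that rules in that way.

\begin{definition}
There is a \emph{flag} $[c]$ for each history $c$, and there are two flags $u_1,u_2$ for each vertex $u$ of either chart. Every chart vertex \emph{carries} its own two flags. In addition, for all distinct histories $w$ and $c$:
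\begin{itemize}
\item if $\rho(w)=\rho(c)$, then Left's vertex $\lambda(w)$ carries $[c]$;
\item if $\lambda(w)=\lambda(c)$, then Right's vertex $\rho(w)$ carries $[c]$.
\end{itemize}
\end{definition}

The flag $[c]$ is the accusation ``you moved as though the history were $c$''. The other flags are defences. To each ordered pair $(f,g)$ of distinct flags, thought of as Left's flag and Right's flag, we assign a winner. Below, $u$ is a Left vertex and $v$ is a Right vertex.

\begin{enumerate}
\item Left wins $([c],g)$ if $g$ is carried by a Right vertex that extends or equals some $cR$.
\item Right wins $(f,[c])$ if $f$ is carried by a Left vertex that extends or equals some $cL$.
\item Of the remaining pairs, Left wins those of the form $(u_i,[c])$ or $(u_i,v_i)$. Right wins all the others.
\end{enumerate}

\begin{lemma}\label{flags}
These rules are consistent. The following hold in every position $B_w$, and so do their mirror images.
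\begin{enumerate}
\item[(a)] For each flag $g$ carried by $\rho(w)$, there is a flag $f\neq g$ carried by $\lambda(w)$ such that Left wins $(f,g)$.
\item[(b)] If Right cheats by moving to $cR$, then $\lambda(w)$ carries $[c]$, and Left wins $([c],g)$ for every flag $g\ne[c]$ carried by $cR$ or one of its descendants.
\end{enumerate}
\end{lemma}

\begin{proof}
Rules 1 and 2 could only clash on a pair $([c],[c'])$. Rule 1 would then give a history $z$ with $cR\preceq\rho(z)\preceq z$ and $\lambda(z)=\lambda(c')$. Rule 2 would give a history $z'$ with $c'L\preceq z'$ and $\rho(z')=\rho(c)$. By Lemma \ref{hist}(b), $c=c'$, so the flags are not distinct.

Part (b) is immediate from the definitions. For (a), put $u=\lambda(w)$ and $v=\rho(w)$. Left answers $v_i$ with $u_i$, and Right answers $u_i$ with $v_{3-i}$. Suppose that $u$ carries $[c]$, so that $u=\lambda(z)$ for some $z\ne c$ with $\rho(z)=\rho(c)$. Since $(u,v)$ is honest, Lemma \ref{hist}(a) shows that no $cR$ is a prefix of $v$. Only $v$ carries $v_1$, so rule 1 does not apply to $([c],v_1)$, and Right wins this pair. In the same way, if $v$ carries $[c]$ then Left wins $(u_1,[c])$.
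\end{proof}

We have assigned no winner to a pair of equal flags. In that case the board will favour the player who set sail first.

Identify the flags with the numbers $1,\dots,M$, and put
$$\sigma(f)=2Mf^2+f,\qquad q=4h+9,\qquad S=3q\,\sigma(M).$$
If $f\ne g$, then $\sigma(g)-\sigma(f)=(g-f)\bigl(2M(g+f)+1\bigr)$ is non-zero and determines $(f,g)$. Indeed, its residue modulo $2M$ gives $g-f$, and then its value gives $g+f$. A \emph{mark} is a number
$$\mu=\frac q2\Bigl(4\bigl(\sigma(g)-\sigma(f)\bigr)+e\Bigr),\qquad e\in\{0,1,2\},$$
where $f$ and $g$ are flags. Distinct marks differ by at least $q/2$. The marks $0$, $q/2$ and $q$ come only from pairs of equal flags, and every other mark comes from exactly one pair $(f,g)$. For a chart vertex $u$, let $\varepsilon(u)\in\{0,1\}$ be the parity of its distance from the root.

\begin{definition}\label{board}
The \emph{normal board} of $G$ consists of the two charts and the following.
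\begin{itemize}
\item A path called the \emph{spine}, whose vertices are the integers from $-S$ to $S$.
\item For each Left vertex $u$ and each flag $f$ that it carries, a lane of length $q(4\sigma(f)-\varepsilon(u))$ from $u$ to $-S$.
\item For each Right vertex $v$ and each flag $g$ that it carries, a lane of length $q(4\sigma(g)+\varepsilon(v))$ from $v$ to $S$.
\item For each mark $\mu$, a \emph{tooth}. This is a path with $N$ vertices, where $N$ is the total number of vertices in the charts, lanes and spine.
\end{itemize}
The first vertex of the tooth of $\mu$ is joined to the spine as follows. If Left wins the pair of $\mu$, it is joined to the largest integer less than $\mu$. If Right wins, it is joined to the smallest integer greater than $\mu$. If $\mu$ is $0$ or $q$, it is joined to $\mu$. If $\mu=q/2$, it is joined to both $(q-1)/2$ and $(q+1)/2$, making a triangle.
\end{definition}

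Every tooth is attached within distance 1 of its mark. As $|\mu|+1\le q(2\sigma(M)+1)+1<S$, all teeth are attached to inner vertices of the spine.

\begin{lemma}\label{race}
Suppose that Left has made exactly one voyage move, into a lane with flag $f$. The position has value at least $h$ in each of these cases.
\begin{enumerate}
\item[(i)] Right has made exactly one voyage move, into a lane with flag $g\ne f$, and Left wins $(f,g)$.
\item[(ii)] Right has made no voyage move, and Left wins $(f,g)$ for every flag $g\ne f$ carried by his vertex or one of its descendants.
\end{enumerate}
With the players exchanged, the value is at most $-h$.
\end{lemma}

\begin{proof}
Give Right $h$ spare moves and let him start. We must show that Left wins. She sails along her lane. Right has at most $2h$ moves that are not voyage moves, and every lane is longer than $2h+1$, so he enters a lane before she leaves hers. Let $g$ be its flag. Then either Left wins $(f,g)$, or $f=g$ and we are in case (ii).

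Let the two lanes start at $u$ and $v$, and put
$$a=S+q(4\sigma(f)-\varepsilon(u)),\qquad b=S+q(4\sigma(g)+\varepsilon(v)).$$
Sailing straight along the spine, Left reaches the vertex $y$ on voyage move $a+y$. Right needs at least $b-y$ voyage moves to reach it. These numbers agree at $\mu=(b-a)/2$, which is a mark of the pair $(f,g)$, with $e=\varepsilon(u)+\varepsilon(v)$. Put $D=a+\mu=b-\mu$. Left heads for the tooth of $\mu$ and sails to its end.

We check that she is not stopped. When she makes voyage move $j$, Right has made at most $j$ voyage moves, and in case (ii) at most $j-1$. So she is first to every spine vertex $y<\mu$, which is enough if $f\ne g$. If $f=g$ and $\mu$ is an integer, both players need $D$ voyage moves to reach $\mu$. If $\mu=q/2$, both need $D+\frac12$ to reach the first vertex of the tooth. In these two situations we are in case (ii), so Left is first again.

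Left leaves the spine at a vertex $y\ge\mu-1$. She has made one voyage move already, so she has at least
$$a+y+N-1\ \ge\ D+N-2$$
moves in hand.

Right cannot pass $y$, and cannot enter her tooth. So the only teeth open to him belong to marks that are at least $\mu+q/2$. Suppose that he finishes in one of these, having entered it from the spine vertex $y'\ge\mu+q/2-1$. If he turned into another lane at $S$ he could never return to the spine. So he sailed his lane and then the spine as far as $y'$, gaining at most one move by going round the triangle. His number of voyage moves is therefore at most
$$(b-y')+1+N\ \le\ D+N+2-\frac q2.$$
If he does not finish in a tooth, he visits at most one tooth vertex and makes at most $N$ voyage moves. The same bound then holds, because $D>q$.

Adding his other $2h$ moves, Right has at most $D+N-\frac52$ moves in all. Left can answer every one of them, so she wins. The last statement follows by the same argument with the spine reversed.
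\end{proof}

\begin{proof}[Proof of Theorem \ref{normal}]
We show that $B_w=G_w$ on the normal board, by induction on the depth of $G_w$. The honest moves from $B_w$ lead to the positions $B_{wL}$ and $B_{wR}$, which by induction have the values of the options of $G_w$. Consider any other Right option $H$.

\medskip
\noindent\textbf{Case 1}: Right has entered a lane. By Lemmas \ref{flags}(a) and \ref{race}(i), Left can enter a lane and reach a value of at least $h$.

\medskip
\noindent\textbf{Case 2}: Right has cheated by moving to $cR$. By Lemmas \ref{flags}(b) and \ref{race}(ii), Left can enter her lane with flag $[c]$ and reach a value of at least $h$.

\medskip
In both cases $H$ has a Left option $H^L\ge h\ge G_w$, so $H\not\le G_w$. By symmetry, every Left option $H$ that is not honest satisfies $H\not\ge G_w$. The gift horse principle gives $B_w=G_w$. Taking $w$ empty, the starting position equals $G$.

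It remains to look at the graph, which is clearly connected. Call a chart together with its lanes a \emph{side}. Since $-S$ and $S$ are cut vertices, every cycle other than the triangle lies in a side. As $q$ is odd, each lane at $u$ has length congruent to $\varepsilon(u)$ modulo 2. So the 2-colouring of a chart extends to its side, and the triangle is the only odd cycle. Deleting $-S$ or $S$ from a side leaves a tree. Hence every block has treewidth at most two, and so does the whole graph. Such graphs are planar.
\end{proof}

Stewart pointed out that a move changes the score, and so leads out of $\PT_x$. The set is closed under sums, however, and we can now identify its quotient.

\begin{theorem}\label{group}
For $x>0$, the set $\PT_x$ modulo $=_x$ is a group under the disjunctive sum. Taking normal play values is an isomorphism onto the group of all short games.
\end{theorem}

\begin{proof}
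Taking values is additive, and it is onto by Theorem \ref{normal}. If $G$ and $H$ have the same value then $G=_xH$, by Lemma \ref{dict}. Conversely, let $G=_xH$, and let $-H\in\PT_x$ be $H$ with the owners of the ships exchanged. Then $G+(-H)$ has the same outcome as $H+(-H)$. By Lemma \ref{dict} it is a second player win under normal play, so $G$ and $H$ have the same value.
\end{proof}

\subsubsection*{A Few Remarks}

Theorem \ref{normal} is sharp in both of its graph parameters. By the theorem of Kusakari and Abuku, one ship each on a graph without odd cycles cannot even produce $\frac14$, $\uparrow$ or $*2$. In particular, treewidth one is not enough.

The board is large, but its size is polynomial in the size of the game tree. If $G$ has $n$ histories, we can take $h\le n$, and $M=O(n)$. There are $O(n^2)$ lanes, each of length $O(n^4)$, and $O(n^2)$ teeth. This gives $O(n^8)$ vertices. The degrees are not bounded, so we leave the following problem.

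\begin{problem}
Does every short value occur on graphs of some fixed maximum degree? If more ships are allowed, does every short value occur on a bipartite graph?
\end{problem}

\subsection{Imitation Under Mis\`ere Play}

Under mis\`ere play we will imitate a dead-ending game in all sums with dead-ending games up to a given depth. The board depends on that depth, and we do not claim that it is planar. This will be enough to determine equality in $\PT_{-x}$ completely.

\begin{theorem}\label{misere}
Let $h\ge1$, and let $X$ be a dead-ending game of depth at most $h$. There is a position $B$ of Pirates and Treasure, with one ship each, such that $B+Y$ and $X+Y$ have the same mis\`ere outcome for every dead-ending game $Y$ of depth at most $h$.
\end{theorem}

Call a ship \emph{stranded} if it has no unvisited neighbour. A player can only win if their ship is stranded, so the referee now has to control where this can happen. We do so with long pendant paths, a familiar kind of poison in mis\`ere constructions (see, for example, \cite{dk}). We also need a way for a player to claim a win at an end of $X$, because a ship in a chart can always move. Put $k=2h+2$.

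\begin{definition}
A \emph{snare} from a vertex $p$ to a vertex $p'$ consists of a new vertex $m$, a path from $p$ to $m$, and two paths of length $10k+1$ from $m$ to $p'$, called \emph{channels}. The first path has length $2k$ in a \emph{fast} snare and $4k$ in a \emph{slow} one. The neighbours of $p'$ on the two channels are the \emph{berths} of the snare.
\end{definition}

\begin{figure}[htb]
\begin{center}
\begin{tikzpicture}[v/.style={circle,draw,inner sep=1pt,minimum size=7mm},
b/.style={circle,fill,inner sep=2pt}]
\node[v] (p) at (0,0) {$p$};
\node[v] (m) at (3,0) {$m$};
\node[b] (e1) at (8,0.6) {};
\node[b] (e2) at (8,-0.6) {};
\node[v] (r) at (9,0) {$p'$};
\draw (p) -- node[above] {$2k$ or $4k$} (m);
\draw (m) -- node[above] {$10k$} (e1);
\draw (m) -- node[below] {$10k$} (e2);
\draw (e1) -- node[above] {1} (r);
\draw (e2) -- node[below] {1} (r);
\end{tikzpicture}
\end{center}
\caption{A snare. The berths become dead ends once $p'$ is visited.}
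\end{figure}

\begin{definition}
The \emph{mis\`ere board} is built from the two charts of $X$ as follows. As before, $u$ is a Left vertex and $v$ is a Right vertex.
\begin{enumerate}
\item Join each $u$ by lanes of length $30k$ to four new vertices $u^0,u^1,u^2,u^3$, and each $v$ likewise to $v^0,v^1,v^2,v^3$. These are the \emph{ports}, of types $0$ to $3$.
\item Join every port to a new vertex, the \emph{hub}, by a path of length $10k$. Hang a path of length $7k$ from the hub, and call its far end a \emph{haven}.
\item From each port of type $0$ hang a path of length $14k+h-1$, its \emph{pier}. Attach a leaf to each of the last $h+1$ vertices of the pier. These leaves are also havens, at distances $14k,\dots,14k+h$ from the port.
\item For every $u$ and $v$, add fast snares $u^1\to v^0$ and $v^1\to u^0$, and slow snares $u^3\to v^0$ and $v^3\to u^0$.
\item For every honest pair $(u,v)=(\lambda(w),\rho(w))$, add the four fast snares
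$$u^1\to v^1\to u^2\to v^2\to u^1.$$
Also add a fast snare $u^1\to v^3$ unless $X_w$ is a Right end, and a fast snare $v^1\to u^3$ unless $X_w$ is a Left end.
\item Finally, hang a \emph{tail} of length $30k$ from every port, and from every vertex added in steps 2 to 5 other than the havens and berths.
\end{enumerate}
\end{definition}

Two ports are joined by at most one snare, counting both directions. Every path between two distinct ports has length more than $12k$.

Let $B$ be the starting position on this board, and consider a play of $B+Y$. A player's \emph{time} is their number of voyage moves minus $30k$, so a ship reaches its port at time $0$. Each player makes at most $h$ chart moves and at most $h$ moves in $Y$. Since turns alternate,
\begin{equation}\label{clock}
\text{the times of the two players always differ by less than $k$.}
\end{equation}

In the next two lemmas, $p$ is the port at the end of the lane Left takes, and $p'$ is the port at the end of the lane Right takes. By (\ref{clock}), Left knows $p'$ before she reaches $p$, and she reaches $p$ before Right can.

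\begin{lemma}\label{strand}
Suppose that after $p$ Left only sails directly towards the haven of the hub, or a haven on the pier of $p$, or a berth of a snare $p\to p'$. If Right is stranded at a time $t\le20k$, then one of the following holds.
\begin{enumerate}
\item[(a)] There is a snare $p'\to p$, and $t=12k$ if it is fast, or $t=14k$ if it is slow.
\item[(b)] He is on the haven of the hub, and $t\ge17k$.
\item[(c)] The port $p'$ has type $0$, and $t\ge14k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Left visits no tail, no lane but her own, and no port but $p$. So Right is not stranded before he reaches $p'$. By time $20k$ he cannot have reached the end of a tail or of a second lane, and he cannot enter Left's lane. Nor can he be stranded on a vertex that has a tail. So he is on a haven or a berth. The havens on the pier of a port other than $p'$ are more than $26k$ from $p'$, so the havens give (b) and (c).

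Now let him be on a berth $e$ of a snare $s\to s'$ with middle vertex $m$. Suppose first that he came to $e$ from $s'$. The other neighbour of $e$ has been visited. He cannot have passed through it himself without using $e$ or entering its tail, so Left visited it. Then $s'=p'$ and $t=1$, while Left's time is at least $12k-1$. This contradicts (\ref{clock}).

So he came along the channel from $m$, and was at $m$ by time $10k$. That is too early for him to have sailed the other channel, or to have visited a second port. Hence $s=p'$, he sailed directly to $e$, and $t$ is $12k$ or $14k$ according to the speed of the snare. The port $s'$ has been visited, but not by him. So $s'=p$, and (a) holds.
\end{proof}

\begin{lemma}\label{win}
Suppose that Left has just entered her lane, and that Right has made at most one voyage move. Left has a single strategy that wins whenever $p'$ satisfies one of the following.
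\begin{enumerate}
\item[(i)] There is a fast snare $p\to p'$.
\item[(ii)] Left entered her lane first, there is no snare $p'\to p$, and $p'$ does not have type $0$.
\item[(iii)] Left entered her lane first, there is a slow snare $p\to p'$, and what remains of $Y$ is a Left end.
\end{enumerate}
\end{lemma}

\begin{proof}
Left makes only voyage moves until she is stranded, and after that she moves in $Y$ for as long as she has to. She chooses her route on reaching $p$. If she entered her lane first, then after each of her voyage moves her time is greater than Right's.

In (i) and (iii) she takes the snare. She reaches its middle vertex $m$ by time $4k$, and Right needs more than $10k$ to reach any vertex of her route so far. When she leaves $m$, Right has already left $p'$, by (\ref{clock}). He has entered at most one channel, and the other is now closed to him at both ends. Left takes a free channel and is stranded on its berth. Note that there is no snare $p'\to p$ in these cases.

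In (i) she is stranded at time $12k$, so Right's time stays below $13k$. By Lemma \ref{strand} he is never stranded, and Left wins.

In (iii) she is stranded at time $14k$. At each of Right's turns, up to and including the one after her arrival, his time is below $14k$. By Lemma \ref{strand} he has to move. Left then has no move on the board, and none in $Y$ because $Y$ is dead-ending. So she wins.

In (ii) she sails to the hub. Both players need time $10k$ to reach it, so she is first, and she is stranded on its haven at time $17k$. Right's time stays below $18k$, and all three cases of Lemma \ref{strand} are excluded. So he is never stranded, and Left wins.
\end{proof}

The lanes of type 3 are the claims. The next lemma shows that a false claim fails. Its proof adapts the pairing of moves behind the identity $n+(-n)\equiv_\E0$ of Milley and Renault \cite{mr}.

\begin{lemma}\label{claim}
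Let $(u,v)=(\lambda(w),\rho(w))$, let $X_w$ be a Right end, and let $Y'$ be what remains of $Y$. Suppose that Left wins $X_w+Y'$ with Right to move. If Right enters the lane to $v^3$ from $B_w+Y'$, then Left wins by entering the lane to $u^0$.
\end{lemma}

\begin{proof}
Put $T=44k$. Left will sail along her lane and her pier. She can finish on a haven after any number of voyage moves from $T$ to $T+h$, and she need not decide until her last one. The snare $v^3\to u^0$ is slow. So, by Lemma \ref{strand}, Right can only be stranded after exactly $T$ voyage moves, or after at least $T+3k$.

Left keeps an imaginary game $X'+Y'$, where $Y'$ is the current remainder of $Y$, and $X'$ is obtained from $X_w$ by $j\le h$ Left moves. Until Case 3 or Case 4 below occurs, she ensures the following after each of her turns:
\begin{itemize}
\item she wins the imaginary game with Right to move;
\item Right has made $i\le T$ voyage moves, and she has made $i+j$;
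\item she is on a haven if and only if $i=T$ and $X'$ has no options.
\end{itemize}
This holds at the start, with $i=1$ and $j=0$. The last condition tells her when to step off the pier. It is always possible to obey it, because $j=h$ implies that $X'$ has no options.

Since $X$ is dead-ending, $X'$ is a Right end. Right loses the imaginary game, so he has a move in $Y'$. He therefore has to move in the real game.

\medskip
\noindent\textbf{Case 1}: He makes a voyage move, and $i<T$ before it. Left answers with a voyage move.

\medskip
\noindent\textbf{Case 2}: He moves in $Y'$, and Left then has a move in the imaginary game. She chooses a winning one. If it is in $Y'$, she plays it. If it is in $X'$, she is not on a haven, and she makes a voyage move and increases $j$.

\medskip
\noindent\textbf{Case 3}: He moves in $Y'$, and Left then has no move in the imaginary game. Now $X'$ has no options, and she will never again have a move in $Y$. She finishes on a haven after exactly $T-i$ further moves. At each of his next $T-i$ turns Right has made fewer than $T$ voyage moves, so he has to move. Left then has no move, and wins.

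\medskip
\noindent\textbf{Case 4}: He makes voyage move $T+1$. If Left is not on a haven, then $j<h$ and she steps onto one. She has made at most $T+h$ voyage moves, so by (\ref{clock}) he makes fewer than $T+3k$. He is never stranded, and Left wins.

\medskip
The game is finite, so Case 3 or Case 4 eventually occurs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{misere}]
Suppose that Left wins $X+Y$ with a given player starting. In $B+Y$ she follows her winning strategy, treating $B_w+Y'$ as $X_w+Y'$ and playing moves of $X$ as honest moves. Right cannot win while his ship is in its chart. So this continues until one of the following happens. Put $(u,v)=(\lambda(w),\rho(w))$.

\medskip
\noindent\textbf{Case 1}: Right enters a lane. If it leads to $v^3$ and $X_w$ is a Right end, Left wins by Lemma \ref{claim}. Otherwise there is a fast snare to his port from $u^1$ or $u^2$. She enters the corresponding lane and wins by Lemma \ref{win}(i).

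\medskip
\noindent\textbf{Case 2}: Right cheats by moving to $cR$. Left enters the lane to $u^1$. Right later enters a lane from some vertex $v'$ with $cR\preceq v'$. If his port has type 0, Lemma \ref{win}(i) applies. By Lemma \ref{hist}(a) the pair $(u,v')$ is not honest, so there is no snare from a port of $v'$ to $u^1$. Hence Lemma \ref{win}(ii) applies to the other types.

\medskip
\noindent\textbf{Case 3}: It is Left's turn, and both $X_w$ and $Y'$ are Left ends. She enters the lane to $u^3$. Right later enters a lane from some vertex $v'$ with $v\preceq v'$. If his port has type 0, Lemma \ref{win}(iii) applies. Otherwise Lemma \ref{win}(ii) applies, provided that there is no snare from his port to $u^3$. Such a snare would need a history $z$ with $(\lambda(z),\rho(z))=(u,v')$, where $X_z$ is not a Left end. But then $u$ and $v$ are both prefixes of $z$, so $w\preceq z$. This is impossible, because $X_w$ is a Left end and $X$ is dead-ending.

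\medskip
So Left wins $B+Y$. The same argument applies to Right, with $v^2$ as the answer to $u^1$ and $v^1$ as the answer to $u^2$. The two sums therefore have the same outcome.
\end{proof}

\begin{theorem}\label{equal}
Two dead-ending games $G$ and $H$ satisfy $G\equiv_\E H$ if and only if $G+B$ and $H+B$ have the same mis\`ere outcome for every position $B$ with one ship each. In particular, for $x>0$ and $G,H\in\PT_{-x}$,
$$G=_{-x}H\quad\text{if and only if}\quad G\equiv_\E H,$$
and this relation is decidable.
\end{theorem}

\begin{proof}
Positions are dead-ending, so no position distinguishes games with $G\equiv_\E H$. Conversely, suppose that a dead-ending game $X$ distinguishes $G$ from $H$. Choose $h\ge1$ at least the depths of $G$, $H$ and $X$. The position $B$ of Theorem \ref{misere} then distinguishes them as well. The statement about $=_{-x}$ follows from Lemma \ref{dict}, and decidability follows from \cite{lm}.
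\end{proof}

Stewart conjectured that no position in $\PT_{-x}$ with a move is equal to $0$. If equality is tested inside $\PT_{-x}$, a counterexample already follows from \cite{mr}: two separate edges, with a Left ship on one and a Right ship on the other, form the game $1+(-1)\equiv_\E0$. Theorem \ref{equal} says that there are no further surprises. Every equality in $\PT_{-x}$ holds modulo all dead-ending games.

We have not shown that one board can serve for every $h$ in Theorem \ref{misere}, and we end with this question.

\begin{problem}
For which dead-ending games $X$ is there a position $B$ of Pirates and Treasure with $B\equiv_\E X$?
\end{problem}

\section{Conclusion}

With one ship each, a move in Pirates and Treasure takes away at most one of the opponent's current moves. Even so, every short normal play value occurs, and a single odd cycle is all that separates the integer pairs $\{m|n\}$ from the whole group. Under mis\`ere play, the same two ships separate dead-ending games exactly as well as the whole dead-ending universe does. It remains to find out how much of this survives on boards of bounded degree, and which dead-ending games can be imitated exactly.

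\end{document}
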